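\documentclass[abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,thmtools}
\usepackage{natbib,hyperref,cleveref}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Definition,sibling=theorem]{definition}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Assumption,refname={assumption,assumptions},Refname={Assumption,Assumptions},sibling=theorem]{assumption}
\declaretheorem[name=Notation,sibling=theorem]{notation}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\I{{\mathbb I}}
\def\U{{\mathbf U}}
\def\X{{\mathbf X}}
\def\bu{{\mathbf u}}
\def\sF{{\mathcal F}}
\def\sP{{\mathcal P}}
\def\sB{{\mathcal B}}

\title{Limits of coefficient-wise conditional density estimation for time series with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FlexCodeTS estimates a conditional density by running one regression for each coefficient of an orthonormal expansion. This paper finds the best rate that the choice of regression method can give it for weakly dependent series of the form $Y_t=m(\U_t)+\varepsilon_t \pmod 1$. Here $m$ has H\"older smoothness $s$ in $d$ predictors, and the unknown noise density has Sobolev smoothness $\gamma>1/2$. With $p=d/s$, the best rate is
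\[
T^{-2/(2+p)}+T^{-2\gamma/(2\gamma+1+p)},
\]
up to a logarithm when $\gamma=1+s/d$. It is polynomially slower than the minimax rate exactly when $\gamma<1+s/d$. The Fourier basis attains this rate. The matching lower bound holds for the Fourier, cosine and compactly supported wavelet bases. It also holds for every orthonormal basis chosen independently of the data, if the regression responses are rounded to a fixed number of values. The regression method is arbitrary when the predictors are exogenous, and is required to be local in the lags otherwise.
\par\vskip\baselineskip\noindent
\textbf{Keywords:} conditional density estimation, time series, lower bounds, orthogonal series\\
\textbf{MSC:} 62G07; 62M10; 62C20
\end{abstract}

\section{Introduction}

Regression methods are much more numerous than conditional density estimators. Hence, it is attractive to build the latter out of the former. FlexCode \citep{IL} does so by expanding $f(y|\bu)$ in an orthonormal basis, $(\phi_i)$, and regressing each $\phi_i(Y)$ on the predictors. \citet{GIOS} extend this method to time series under the name FlexCodeTS. They show that, if every regression has squared error $T^{-2r}$ and $f$ has smoothness $\gamma$ in $y$, then the loss is at most of order $T^{-4\gamma r/(2\gamma+1)}$. This bound suggests that any structure in the data can be exploited by choosing a suitable regression method.

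A basic test of this idea is the additive noise model, $Y_t=m(\U_t)+\varepsilon_t$. For instance, four of the six simulation scenarios in \citet{GIOS} have this form. It has long been known that correcting for the mean can improve kernel estimators \citep{HBG}, and that the additive structure allows faster rates \citep{Sart}. The structure is also visible in each Fourier coefficient, which is a sinusoid in $m(\bu)$. A regression method that is designed for such functions might therefore make FlexCodeTS optimal.

The available lower bounds do not settle this question. Minimax bounds for conditional densities \citep{Efromovich,LNB} apply to all estimators, so they cannot isolate the cost of fitting the coefficients separately. Comparisons of separate and joint fitting concern a fixed method, such as kernel ridge regression \citep{Solnon}, or approximation without sampling noise \citep{DPG}. Thus, a bound is needed that ranges over regression methods and bases while keeping the regressions separate.

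This paper proves such a bound and shows that it is attained. Let the sum be taken modulo 1, let $m$ have smoothness $s$ in $d$ predictors, and let the noise density have smoothness $\gamma>1/2$. Under weak dependence, FlexCodeTS can be made minimax optimal if $\gamma>1+s/d$, and it loses a power of $T$ if $\gamma<1+s/d$. For instance, if $d=s=\gamma=1$, then its best rate is $T^{-1/2}$, while the minimax rate is $T^{-2/3}$.

The lower bound has two restrictions. First, for bases other than Fourier, cosine and compactly supported wavelets, the responses are read with limited precision. Second, if lags are among the predictors, then the regressions are local in the lags. Neither restriction can simply be dropped. The proof adapts an idea from estimation under communication constraints \citep{ACT,BHO}: a coarse summary of an observation keeps a small share of the information about a random perturbation. Here the summary is a regression response, and it must be uninformative for those coefficients that carry the loss.

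\Cref{sec:method} defines the estimators that are covered. \Cref{sec:theory} gives the lower bound, the best rate of FlexCodeTS and the minimax rate. \Cref{sec:examples} presents two examples. The first has a fixed, known noise density, and the second attains the general bound of \citet{GIOS}. The proofs are in the Appendix.

\section{Methodology}
\label{sec:method}

We observe $(\U_t,Y_t)$ for $1\le t\le T$, with $Y_t\in[0,1)$ and
\[
\U_t=(Y_{t-1},\ldots,Y_{t-\ell},\X_t)\in[0,1]^d .
\]
The vector $\X_t$ is exogenous, and the number of lags, $0\le\ell\le d$, is fixed. An estimate of the conditional density is evaluated by the CDE loss,
\[
L(\hat f,f)=\iint\big(\hat f(y|\bu)-f(y|\bu)\big)^2dy\,d\P(\bu).
\]
Given an orthonormal basis $(\phi_i)_{i\ge0}$ of $\mathcal L^2[0,1]$, the coefficients of $f(\cdot|\bu)$ are the regression functions $\beta_i(\bu)=\E[\phi_i(Y_t)|\U_t=\bu]$. The first step is to specify the response, $Z_{it}$, that the $i$-th regression receives.

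\begin{definition}[Responses]
\label{def:responses}
One of the following holds.
\begin{enumerate}
\item[(a)] The basis is the Fourier or the cosine basis, ordered by frequency, and $Z_{it}=\phi_i(Y_t)$.
\item[(b)] For $i\ge1$, $\phi_i$ vanishes outside an arc of length $C_0/i$, and $Z_{it}=\phi_i(Y_t)$. This case includes compactly supported wavelets.
\item[(c)] The basis is arbitrary. Given the series, the $Z_{it}$ are drawn independently over $t$ from densities $k_i(\cdot|Y_t)$ with respect to a measure $\mu_i$, and $\int\sup_y k_i(z|y)\,d\mu_i(z)\le Q$.
\end{enumerate}
In cases (a) and (b), we set $Q=1$.
\end{definition}

In case (c), $\log Q$ bounds the maximal leakage of \citet{IWK}. The basis may depend on $T$, and may be drawn at random independently of the data. The condition holds whenever $\phi_i(Y_t)$ is rounded to at most $Q$ values. If $|\phi_i|\le M$, it also holds with $Q=1+M/\varsigma$ when $N(0,\varsigma^2)$ noise is added to $\phi_i(Y_t)$, and with $Q=2$ when $\phi_i(Y_t)$ is rounded to $\pm M$ without bias. The last operation preserves both $\beta_i$ and the bound $M$. Hence, it preserves every regression guarantee that uses only these two features of the response.

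\begin{definition}[FlexCodeTS estimator]
\label{def:flex}
A FlexCodeTS estimator is $\hat f(y|\bu)=\sum_i\widehat\beta_i(\bu)\phi_i(y)$, where for each $i$:
\begin{enumerate}
\item At most $T^A$ fits are computed from the rows $(\U_t,Z_{it})_{t\le T}$, for a fixed $A$. The rules that produce them are measurable, possibly randomized, and may depend on $i$ and $T$.
\item The value of each fit at $\bu$ depends only on the rows whose $\ell$ lags are within $0.1$ of the corresponding coordinates of $\bu$. This condition is empty if $\ell=0$.
\item $\widehat\beta_i$ is one of these fits or zero. The choice may use any information, including all the data and $f$ itself.
\end{enumerate}
\end{definition}

The last item covers the choice of a cutoff on a validation set, as well as tuning over a grid. The second item holds, for instance, for the Nadaraya--Watson estimator of \citet{GIOS} once its bandwidth is below $0.1$.

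Both restrictions prevent a regression from reconstructing the series and returning the $i$-th coefficient of an arbitrary estimator. Without locality, it could read the series from the lags. Without limited precision, it could invert $\phi_i$. Indeed, reflecting the Haar basis in the hyperplane orthogonal to $y\mapsto y$ gives an orthonormal basis of one-to-one functions.

\section{Theory}
\label{sec:theory}

This section contains two results. The first is a lower bound for all estimators in \cref{def:flex}. The second determines their best rate and compares it with the minimax rate. Both use the following model, in which $\sF_t=\sigma(\U_j,Y_{j-1}:j\le t)$.

\begin{assumption}[Additive noise]
\label{ass:model}
The series $(\U_t,Y_t)$ is stationary and $Y_t=m(\U_t)+\varepsilon_t \pmod 1$, where $\varepsilon_t$ has density $g$ and is independent of $\sF_t$.
\end{assumption}

That is, $f(y|\bu)=g(y-m(\bu))$, with $g$ periodic. The ordinary additive model is included whenever $m(\U_t)+\varepsilon_t$ stays in $[0,1)$. Write $\widetilde g(\xi)=\int_0^1g(y)e^{-2\pi\mathrm i\xi y}dy$.

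\begin{assumption}[Smoothness]
\label{ass:smooth}
For some $s>0$, $\gamma>1/2$ and $R>0$:
\begin{enumerate}
\item $m\in H(s,R)$. That is, $m$ and its derivatives of order less than $s$ are bounded by $R$, and those of order $\lceil s\rceil-1$ are H\"older with exponent $s+1-\lceil s\rceil$ and constant $R$.
\item $g\in W(\gamma,R)$, the set of densities with $\sum_{k\in\mathbb Z}|k|^{2\gamma}|\widetilde g(k)|^2\le R^2$.
\end{enumerate}
\end{assumption}

The second item gives the Sobolev assumption of \citet{GIOS} for the Fourier basis. It also implies that $g$ is bounded.

\begin{assumption}[Weak dependence]
\label{ass:dep}
For an integer $\tau>2d$ and some $\kappa\in(0,1]$, every measurable set $E$ satisfies $\P(\U_{t+\tau}\in E|\sF_t)\ge\kappa\,\P(\U_0\in E)$.
\end{assumption}

For suitable $\tau$ and $\kappa$, this assumption holds for finitely dependent series and for pure autoregressions with $g$ bounded away from zero.

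Let $\sP$ be the class of series that satisfy \cref{ass:model,ass:smooth,ass:dep} with fixed constants, and let $p=d/s$. The letters $c$ and $C$ denote positive constants that depend only on these constants, $A$ and $C_0$. Throughout, $T$ is sufficiently large.

\subsection{Lower bound for FlexCodeTS}

\begin{theorem}
\label{thm:lower}
For every estimator in \cref{def:flex}, there is a series in $\sP$ such that, with probability at least $0.9$,
\[
L(\hat f,f)\ge c\,(QT)^{-\frac{2\gamma}{2\gamma+1+p}} .
\]
The series can be taken to be $2d$-dependent. In cases (a) and (b), if $R$ is large enough, it can also be taken to satisfy $Y_t=m(\U_t)+\varepsilon_t$ without reduction modulo 1.
\end{theorem}

The exponent has a simple explanation. The density $g$ can have details of width $1/K$ with total squared norm $K^{-2\gamma}$. In order to place these details, one must know $m$ up to $1/K$, which takes about $K^p$ bits. The details carry information of order $TK^{-2\gamma}$ about $m$. However, if their signs are random, then a single regression typically receives only a fraction $Q/K$ of this information, whatever the basis. Each regression must still learn all $K^p$ bits. Hence, it fails when $QTK^{-2\gamma-1}\ll K^p$.

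\subsection{Best rate of FlexCodeTS and minimax rate}

Fix $Q\ge2$. Let $\mathcal R_{\rm flex}$ be the infimum of $\sup_{\sP}\E L(\hat f,f)$ over all bases, responses and estimators in \cref{def:responses,def:flex}. Let $\mathcal R_{\rm all}$ be the infimum over all estimators based on the data.

\begin{theorem}
\label{thm:rates}
If $\gamma\ne1+s/d$, then
\begin{equation}
\label{eq:flex}
\mathcal R_{\rm flex}\asymp T^{-2/(2+e_{\rm flex})},
\qquad e_{\rm flex}=\max\Big\{p,\ \frac1\gamma+\frac p\gamma\Big\}.
\end{equation}
If $\gamma=1+s/d$, the same holds with an additional factor $(\log T)^{2/(2+p)}$ in the upper bound. The upper bounds are attained with the Fourier basis, using either exact responses or unbiased rounding to two values. On the other hand, for every $\gamma>1/2$,
\begin{equation}
\label{eq:all}
\mathcal R_{\rm all}\asymp T^{-2/(2+e_{\rm all})},
\qquad e_{\rm all}=\max\Big\{p,\ \frac1\gamma,\ \frac p\gamma\Big\}.
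\end{equation}
Hence, $\mathcal R_{\rm flex}/\mathcal R_{\rm all}$ is bounded if $\gamma>1+s/d$, and grows as a power of $T$ if and only if $\gamma<1+s/d$.
\end{theorem}

In these formulas, $1/\gamma$ measures the complexity of the details of $g$, and $p/\gamma$ that of their position. A joint estimator pays for the larger of the two, while FlexCodeTS pays for their sum. \Cref{eq:all} is included as a benchmark. It follows from standard entropy arguments, and \citet{Sart} has related rates for autoregressions under the Hellinger loss. The new statement is \cref{eq:flex}.

\Cref{thm:lower} allows $Q$ to depend on $T$. Therefore, when $\gamma<1+s/d$, a change of basis in case (c) can restore the minimax rate only if $Q$ grows as a power of $T$.

The exponents are the same under the mixing condition of \citet{GIOS}. If \cref{ass:dep} is replaced by geometric $\alpha$-mixing, then the upper bounds hold with an additional factor $\log^2T$ (\cref{lem:erm}). The series used in the lower bounds have $\alpha(k)=0$ for $k>2d$.

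\section{Examples}
\label{sec:examples}

\subsection{A known noise density}

The noise in \cref{thm:lower} is irregular and changes with $T$. For the Fourier and cosine bases, an ordinary density is enough. Let $g^*$ be the density of the sum of independent uniform variables on $[0.1,0.2]$ and $[0,0.7]$. Its graph is a trapezoid.

\begin{theorem}
\label{thm:trapezoid}
Consider the series that satisfy \cref{ass:model,ass:dep} with $g=g^*$, $m\in H(s,R)$ and $0\le m\le0.05$, so that no reduction modulo 1 occurs. Every FlexCodeTS estimator in case (a) has worst-case risk at least $cT^{-3/(4+p)}$. An estimator of the form $g^*(y-\hat m(\bu))$ has worst-case risk at most $CT^{-2/(2+p)}$.
\end{theorem}

The second rate is faster whenever $s>d/2$. For instance, with one exogenous predictor and a Lipschitz mean, no regression method takes FlexCodeTS with these bases below $T^{-3/5}$, even if $g^*$ is known. The plug-in estimator achieves $T^{-2/3}$.

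\subsection{A categorical predictor}

The next example shows that the exponent in Theorem 7 of \citet{GIOS} is attained, and that the whole loss of rate can be caused by separate fitting. Fix $0<r<1/2$ and let $N=\lceil T^{1-2r}\rceil$. Let $\sP_N$ consist of the series in \cref{ass:model} with independent rows, $\ell=0$, $\U_t$ uniform on $[0,1]$, $g\in W(\gamma,R)$, and $m$ constant on each of $N$ equal intervals.

\begin{theorem}
\label{thm:categorical}
Over $\sP_N$, for fixed $Q$:
\begin{enumerate}
\item With the Fourier basis, some regression method has $\sup_i\int(\widehat\beta_i-\beta_i)^2d\P=O_P(T^{-2r})$, uniformly over the class.
\item Every estimator in \cref{def:flex} has worst-case risk at least of order $T^{-4\gamma r/(2\gamma+1)}$.
\item Some estimator has worst-case risk $O\big(T^{-2r}\log T+T^{-2\gamma/(2\gamma+1)}\big)$.
\end{enumerate}
\end{theorem}

In particular, if $r\le\gamma/(2\gamma+1)$, then the whole density can be estimated at the rate of one regression, up to a logarithm.

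\section{Conclusions}

This paper determines how much FlexCodeTS can gain from the choice of regression method and basis in the additive noise model. Within \cref{def:responses,def:flex}, it can be minimax optimal when $\gamma>1+s/d$, and it loses a power of $T$ when $\gamma<1+s/d$. The obstruction is that each regression has to learn the same mean function on its own. This finding is consistent with the simulations of \citet{GIOS}, whose additive noise densities are very smooth.

The lower bound does not cover procedures that share more than a tuning choice across coefficients. Examples are centering the response at a fitted mean, learning the basis, nonlinear post-processing of $\hat f$, and pooling all responses in one regression \citep{RCLC}. Also, the estimators in our upper bounds search over large nets, and we make no claim about their computational cost. Whether the logarithm at $\gamma=1+s/d$ is necessary is left open.

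\appendix
\section{Proofs}

\subsection{Proof of \cref{thm:lower}}

\begin{notation}
For a periodic function $\varphi$, let $\varphi_\theta(y)=\varphi(y-\theta)$. The symbol $\|\cdot\|$ is an $\mathcal L^2$ norm. Let $J=[0.25,0.5]$, $J'=[0.35,0.4]$ and $\bar Y=Y\,\I(Y\in J)$.
\end{notation}

We first construct the series. Let $g$ be a density that equals a constant $g_\circ\in[1,2]$ on $[0.2,0.5]$, and let $0<\delta\le0.05$. Let $\psi_1,\ldots,\psi_N:[0,1]^d\to[0,1]$ have disjoint supports and vanish unless all lag coordinates lie in $J'$. Suppose that each plateau, $\{\psi_v=1\}$, has volume at least $c_0/N$. For $\omega\in\{0,1\}^N$, define
\[
m_\omega=\delta\sum_{v=1}^N\omega_v\psi_v .
\]

\begin{lemma}[Construction]
\label{lem:series}
There is a $2d$-dependent series that satisfies \cref{ass:model,ass:dep} with mean $m_\omega$ and noise density $g$. In this series, the pairs $(\X_t,\bar Y_t)$ are i.i.d.\ with a law that does not depend on $\omega$, and the density of $\U_t$ is at least 1 on the plateaus. Also, $m_\omega(\U_t)=m_\omega(\bar\U_t)$, where $\bar\U_t=(\bar Y_{t-1},\ldots,\bar Y_{t-\ell},\X_t)$.
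\end{lemma}

\begin{proof}
Take three independent i.i.d.\ sequences: uniform $\X_t$, uniform $V_t$, and $\bar Y_t$ with density $g_\circ$ on $J$ and the remaining mass at 0. If $\bar Y_t\ne0$, set $Y_t=\bar Y_t$. Otherwise, use $V_t$ to draw $Y_t$ from $g_\theta$ conditioned on $J^c$, where $\theta=m_\omega(\bar\U_t)$. Since $g_\theta=g_\circ$ on $J$, the density of $Y_t$ given $\X_t$ and all earlier variables is $g_\theta$.

If all lags lie in $J$, then $\U_t=\bar\U_t$. Otherwise, $m_\omega$ vanishes at both points. Hence, \cref{ass:model} holds. The pair $(\U_t,Y_t)$ is a fixed function of the three sequences at times $t-2\ell,\ldots,t$, which gives $2d$-dependence and \cref{ass:dep}. Finally, $\U_t$ has density $g_\circ^\ell\ge1$ on $J^\ell\times[0,1]^{d-\ell}$.
\end{proof}

Let $Z_i$ be any response generated from $Y$, and let $q_{i,\theta}$ be the law of $(\bar Y,Z_i)$ when $Y\sim g_\theta$. Define
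\[
\chi_i=\sup_{0\le\theta\le\delta}\chi^2(q_{i,\theta},q_{i,0}),
\qquad
\Delta_i=\langle g_\delta-g,\phi_i\rangle .
\]
Let $O_i$ consist of $(\X_t,\bar Y_t,Z_{it})_{-d<t\le T}$, of $(\bar Y_t)_{-2d<t\le-d}$, and of an independent random seed. By locality, a fit on a plateau uses only rows whose lags lie in $J$. Therefore, the fits of the $i$-th regression, restricted to the plateaus, are functions of $O_i$.

\begin{lemma}[Uninformed coefficients]
\label{lem:core}
Let $\omega$ be uniform and $N\ge C\log T$. Suppose that each $\widehat\beta_i$ is chosen from at most $2T^A$ functions whose restrictions to the plateaus are determined by $O_i$. Then, with probability at least $0.95$,
\[
L(\hat f,f)\ge\frac{c_0}{32}\,S,
\qquad\text{where } S=\sum_{i:\ T\chi_i\le N/32}\Delta_i^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$ with $T\chi_i\le N/32$. By \cref{lem:series}, the likelihood ratio of $O_i$ under $\omega$, relative to $\omega=0$, is
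\[
\prod_{-d<t\le T}\frac{dq_{i,m_\omega(\bar\U_t)}}{dq_{i,0}}(\bar Y_t,Z_{it}).
\]
By successive conditioning, its second moment under $\omega=0$ is at most $(1+\chi_i)^{2T}\le e^{N/16}$.

On the $v$-th plateau, $\beta_i=\langle g,\phi_i\rangle+\omega_v\Delta_i$. Each candidate function yields a guess of $\omega_v$, by choosing the nearer of the two possible constants in $\mathcal L^2$ of the plateau. A wrong guess costs at least $c_0\Delta_i^2/(4N)$ in $\mathcal L^2(\P)$ squared error.

Let $E_i$ be the event that some candidate makes at most $N/4$ wrong guesses. If $O_i$ is drawn under $\omega=0$ and compared with an independent uniform $\omega$, then $E_i$ has probability at most $2T^Ae^{-N/8}$, by Hoeffding's inequality. Hence, under the true joint law,
\begin{align*}
\P(E_i)&\le\big(e^{N/16}\cdot2T^Ae^{-N/8}\big)^{1/2} &&\text{Cauchy--Schwarz inequality}\\
&\le1/40 && N\ge C\log T.
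\end{align*}
Outside $E_i$, every candidate has error at least $c_0\Delta_i^2/16$. By Markov's inequality, the terms of $S$ for which $E_i$ occurs add up to at most $S/2$, with probability at least $0.95$. Parseval's identity completes the proof.
\end{proof}

Next, we measure how well a response locates $Y$. Giving more information to a regression only enlarges the class of estimators. Hence, in the lower bounds, we replace the exact responses by finer ones. In case (a), $\phi_i$ has a period $\rho_i\le2/i$, and we take $Z_i=Y\bmod\rho_i$. In case (b), $\phi_i$ is supported on an arc $A_i$, and we take $Z_i=Y\,\I(Y\in A_i)$.

Let $\Pi_i\varphi=\E[\varphi(Y)|\bar Y,Z_i]$, where $Y$ is \emph{uniform}. Norms of $\Pi_i\varphi$ are also taken under this law. Then $q_{i,\theta}$ has density $\Pi_ig_\theta$ with respect to the law of $(\bar Y,Z_i)$ for uniform $Y$. For $K$ a multiple of 10, let $S_j=[j/K,(j+1)/K)$, where $j$ ranges over the $K/10$ integers with $S_j\subset[0.6,0.7]$.

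\begin{lemma}[Resolution of a response]
\label{lem:resolution}
In each case of \cref{def:responses}, for $i\ge1$,
\[
\pi_i:=\sum_j\|\Pi_i\I_{S_j}\|^2\le CQ\Big(\frac1K+\frac1i\Big).
\]
\end{lemma}

\begin{proof}
The sum $\sum_j(\Pi_i\I_{S_j})^2$ is at most $\max_j\Pi_i\I_{S_j}\le1$, and it vanishes when $Y\in J$. In cases (a) and (b), we may therefore assume that $i$ exceeds a constant.

In case (a), given $Z_i$ and $Y\notin J$, the variable $Y$ is uniform on at least $1/(4\rho_i)$ points. At most $1+1/(K\rho_i)$ of them lie in $S_j$. Hence, $\pi_i\le4\rho_i+4/K$.

In case (b), the event $Y\in A_i$ has probability at most $C_0/i$. When $Y\notin A_i\cup J$, its conditional law is uniform on a set of measure at least $1/2$. Hence, $\pi_i\le C_0/i+2/K$.

In case (c), since the $S_j$ are disjoint subsets of $J^c$,
\[
\pi_i=\int\frac{\sum_j\big(\int_{S_j}k_i(z|y)dy\big)^2}{\int_{J^c}k_i(z|y)dy}\,d\mu_i(z)
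\le\int\frac{\sup_yk_i(z|y)}K\,d\mu_i(z)\le\frac QK. \qedhere
\]
\end{proof}

We now choose the noise. Fix a $C^\infty$ function $\eta$ supported in $(0,1/2)$, with $\int\eta=0$ and $\|\eta\|=1$. For independent uniform signs $\sigma_j$, let
\begin{equation}
\label{eq:noise}
h(y)=\sum_j\sigma_j\eta(Ky-j),\qquad a=a_0K^{-\gamma},\qquad g=1+ah .
\end{equation}
For an integer $n\ge\gamma$,
\[
\sum_k|k|^{2\gamma}|\widetilde h(k)|^2\le K^{2\gamma}\|h\|^2+K^{2\gamma-2n}\|h^{(n)}\|^2\le CK^{2\gamma}.
\]
Hence, for a small constant $a_0$, we have $|ah|\le1/2$ and $g\in W(\gamma,R)$. Also, fix a $C^\infty$ density $G$ that is supported in $[0.1,0.9]$ and equals $10/7$ on $[0.2,0.8]$. If $R$ is large enough, then $G+ah\in W(\gamma,R)$.

\begin{lemma}[Rough noise]
\label{lem:noise}
Let $\delta=1/(2K)$, and let $\omega$ be uniform and independent of $\sigma$. There is a constant $C_1$ such that, if
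\[
K\ge C_1,\qquad N\ge C_1\log T,\qquad K^{2\gamma+1}\ge C_1QT/N,
\]
then every FlexCodeTS estimator has $L(\hat f,f)\ge c\,c_0K^{-2\gamma}$ with probability at least $0.9$. In cases (a) and (b), the same holds for $g=G+ah$.
\end{lemma}

\begin{proof}
First, let $g=1+ah$. The function $h_\delta-h$ is a signed sum of $K/10$ functions, which are supported on the sets $S_j$ and have squared norm $2/K$. Therefore,
\begin{align*}
\textstyle\sum_i\Delta_i^2&=a^2/5 &&\text{Parseval's identity}\\
\E_\sigma\Delta_i^2&\le2a^2/K &&\text{Bessel's inequality}\\
\E_\sigma\Delta_i^4&\le3(\E_\sigma\Delta_i^2)^2 &&\text{$\Delta_i$ is linear in the signs.}
\end{align*}
Since $\Pi_ig\ge1/2$ and $h_\theta-h=-\int_0^\theta h'_x\,dx$,
\begin{equation}
\label{eq:chi}
\chi_i\le2a^2\sup_{0\le\theta\le\delta}\|\Pi_i(h_\theta-h)\|^2\le2a^2\Lambda_i,
\qquad \Lambda_i:=\delta\int_0^\delta\|\Pi_ih'_x\|^2dx .
\end{equation}
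For $0\le x\le\delta$, the $j$-th term of $h'_x$ is bounded in absolute value by $CK\,\I_{S_j}$. Averaging over the signs removes the cross terms, so $\E_\sigma\Lambda_i\le C\delta^2K^2\pi_i\le C\pi_i$.

Fix a small constant $\zeta\in(0,1)$, and take $C_1\ge1/\zeta$. Call $i$ \emph{good} if $i\ge\zeta K$ and $\Lambda_i\le Q/(\zeta^3K)$. By \cref{lem:resolution} and Markov's inequality, an index $i\ge\zeta K$ fails to be good with probability at most $C\zeta^2$. Hence, by the Cauchy--Schwarz inequality,
\[
\E_\sigma\sum_{i\text{ not good}}\Delta_i^2
\le\sum_{i<\zeta K}\E_\sigma\Delta_i^2+C\zeta\sum_{i\ge\zeta K}(\E_\sigma\Delta_i^4)^{1/2}
\le C\zeta a^2 .
\]
For $\zeta$ small enough, it follows that $\sum_{i\text{ good}}\Delta_i^2\ge a^2/10$ with probability at least $0.95$. By \cref{eq:chi}, each good index has $\chi_i\le CQK^{-2\gamma-1}$, which is at most $N/(32T)$ for large $C_1$. The first claim follows from \cref{lem:core}, applied conditionally on $\sigma$.

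Next, let $g=G+ah$. Keep the same good indices, but discard those with $\langle h_\delta-h,\phi_i\rangle=0$, which contribute nothing to the above sum. For the remaining indices and $0\le\theta\le\delta$, we claim that
\begin{equation}
\label{eq:envelope}
\Pi_ig\ge c,\qquad|\Pi_i(G_\theta-G)|\le Ci^{-\gamma-2}.
\end{equation}

In case (b), the arc $A_i$ meets $[0.6,0.7]$, so it lies in $[0.55,0.75]$ for large $K$. The function $G_\theta-G$ vanishes on $A_i\cup J$ and has integral zero. Hence, $\Pi_i(G_\theta-G)=0$. The bound on $\Pi_ig$ holds since $g\ge1/2$ on $[0.2,0.8]$.

In case (a), if $Y\in J$, then $\Pi_ig=10/7$ and $\Pi_i(G_\theta-G)=0$. Otherwise, $\Pi_i$ averages over the points of $Z_i+\rho_i\mathbb Z$ in $[0,1)\setminus J$. There are at least $1/(4\rho_i)$ such points, and a fixed fraction of them lie in $(0.5,0.8)$. Thus, $\Pi_ig\ge c$. The function $G_\theta-G$ has integral zero and vanishes on $J$ and near the ends of $[0,1]$. Extending it by zero to the line, Poisson summation gives
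\begin{equation}
\label{eq:poisson}
|\Pi_i(G_\theta-G)|\le4\rho_i\Big|\sum_{n\in\mathbb Z}(G_\theta-G)(Z_i+n\rho_i)\Big|
\le8\sum_{n\ne0}|\widetilde G(n/\rho_i)| .
\end{equation}
Since $\widetilde G$ decays faster than any power, \cref{eq:envelope} follows.

Consequently, $\chi_i\le Ca^2\Lambda_i+Ci^{-2\gamma-4}\le CK^{-2\gamma-1}$ for these indices. Also, $\phi_i(Y)$ is a function of $Z_i$, so $|\langle G_\delta-G,\phi_i\rangle|\le\|\Pi_i(G_\delta-G)\|$. Hence, $G$ changes the vector of their $\Delta_i$ by $O(K^{-\gamma-3/2})=o(a)$ in Euclidean norm. Thus, $S\ge a^2/20$ for large $C_1$, and \cref{lem:core} applies as before.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
Split $(J')^d$ into $N=n^d$ equal cubes. On each cube, let $\psi_v$ be a rescaled copy of a fixed $C^\infty$ function with values in $[0,1]$, which is supported inside the unit cube and equals 1 on half of its volume. Then $c_0=20^{-d}/2$, and the H\"older norm of $m_\omega$ is at most $C\delta n^s$. Hence, for small $\delta$, one can choose $n$ such that
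\begin{equation}
\label{eq:cells}
m_\omega\in H(s,R)\ \text{ for all }\omega,\qquad N\asymp\delta^{-p}.
\end{equation}
With $\delta=1/(2K)$, the conditions of \cref{lem:noise} hold when $K$ is a large constant times $(QT)^{1/(2\gamma+1+p)}$, rounded up to a multiple of 10.

The law of $(\sigma,\omega)$ does not depend on the basis, so the bound in \cref{lem:noise} can also be averaged over a random basis. Since it holds on average over $(\sigma,\omega)$, it holds for some value of this pair. Finally, if $g=G+ah$, then $m_\omega(\U_t)+\varepsilon_t\in[0.1,0.95]$.
\end{proof}

\subsection{Proof of \cref{thm:rates}}

The upper bounds use a standard exponential moment argument for minimum contrast estimators.

\begin{lemma}[Finite classes]
\label{lem:erm}
Let $\sB$ be finite and $B\ge1$ be a constant. For $b\in\sB$, let $w_b:[0,1]^d\to[0,B]$ and $\bar w_b=\E w_b(\U_0)$. Let $M_t(b)$ be martingale differences for a filtration in which $\U_t$ is predictable. Suppose that $|M_t(b)|\le B$ and that its conditional variance is at most $Bw_b(\U_t)$. Let $\hat b$ minimize $D(b)=\sum_{t=1}^T\{w_b(\U_t)-2M_t(b)\}$. Under \cref{ass:dep},
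\[
\E\bar w_{\hat b}\le C\Big(\min_b\bar w_b+\frac{\log(3|\sB|)}T\Big).
\]
Under geometric $\alpha$-mixing instead, the same holds with an additional factor $\log^2T$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(16B)$ and $W_b=\sum_tw_b(\U_t)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $\E\exp\{4\lambda\sum_tM_t(b)-\lambda W_b\}\le1$. By the Cauchy--Schwarz inequality,
\[
\E e^{-\lambda D(b)}\le(\E e^{-\lambda W_b})^{1/2}.
\]
By \cref{ass:dep}, $\E[e^{-\lambda w_b(\U_{t+\tau})}|\sF_t]\le1-\kappa\lambda\bar w_b/2$. Keeping only the times that are multiples of $\tau$ gives $\E e^{-\lambda W_b}\le e^{-2cT\bar w_b}$. Therefore,
\begin{align*}
cT\,\E\bar w_{\hat b}-\lambda\E D(\hat b)
&\le\log\sum_b\E e^{cT\bar w_b-\lambda D(b)}\le\log|\sB| &&\text{Jensen's inequality.}
\end{align*}
The first claim follows, since $\E D(\hat b)\le\min_b\E D(b)=T\min_b\bar w_b$.

For the second claim, we use Theorem 2 of \citet{MPR}. It states that a centered, stationary, geometrically $\alpha$-mixing sequence with $|\xi_t|\le1$ satisfies
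\[
\P\Big(\Big|\sum_{t=1}^T\xi_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{v^2T+1+x\log^2T}\Big),
\qquad v^2=\sum_{j\in\mathbb Z}|\mathrm{Cov}(\xi_0,\xi_j)|.
\]
Take $\xi_t=\lambda(w_b(\U_t)-\bar w_b)$ and $x=\lambda T\bar w_b/2$. The covariances are at most $C\min\{\bar w_b,e^{-c|j|}\}$ in absolute value, so $v^2\le C\bar w_b\log T$ when $\bar w_b\ge1/T$. It follows that $\E e^{-\lambda W_b}\le3\exp(-2cT\bar w_b/\log^2T)$. This bound is trivial when $\bar w_b<1/T$. The rest of the argument is unchanged.
\end{proof}

We also use two classical entropy bounds \citep{KT}. For $0<\epsilon\le1$, the set $H(s,R)$ contains a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-p}$. The set $W(\gamma,R)$ contains an $\mathcal L^2$ $\epsilon$-net of log-cardinality at most $C\epsilon^{-1/\gamma}$.

\begin{lemma}[Separate regressions]
\label{lem:separate}
The upper bounds on $\mathcal R_{\rm flex}$ in \cref{thm:rates} hold.
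\end{lemma}

\begin{proof}
Use the Fourier basis and set $\widehat\beta_0=1$. If $\phi_i$ has frequency $k\ge1$, then
\[
\beta_i(\bu)=x\cos(2\pi km(\bu))+x'\sin(2\pi km(\bu)),\qquad x^2+x'^2=2|\widetilde g(k)|^2\le2 .
\]
Set $\widehat\beta_i=0$ for $k>K$, where $K\ge T^c$ is chosen below. These frequencies contribute at most $R^2K^{-2\gamma}$ to the loss.

For $k\le K$, let $\epsilon_k=K^{-\gamma}k^{\gamma-1}$. Let $\sB$ consist of the functions of the above form, with $m$ in an $\epsilon_k$-net of $H(s,R)$ and $(x,x')$ in a grid of mesh $1/T$ in $[-2,2]^2$. Some member of $\sB$ is uniformly within $C(k|\widetilde g(k)|\epsilon_k+1/T)$ of $\beta_i$.

Partition the predictor space into $10^\ell$ sets by splitting each lag coordinate into ten equal intervals. On each set $E$, fit $Z_{it}$ by least squares over $\sB$. This regression is local. \Cref{lem:erm} applies with
\[
w_b=\I_E\,(b-\beta_i)^2,\qquad M_t(b)=\I_E(\U_t)\,(b-\beta_i)(\U_t)\,\{Z_{it}-\beta_i(\U_t)\},
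\]
both for exact responses and for unbiased rounding to $\pm\sqrt2$. Since $\epsilon_k\le K^{-\min(\gamma,1)}$, we have $\log T\le C\epsilon_k^{-p}$. Hence,
\[
\E\int(\widehat\beta_i-\beta_i)^2d\P\le C\big(k^2|\widetilde g(k)|^2\epsilon_k^2+\epsilon_k^{-p}/T\big).
\]
Summing over $i$ and using $g\in W(\gamma,R)$,
\[
\E L(\hat f,f)\le CK^{-2\gamma}+C\,\frac{K^{\gamma p}}T\sum_{k\le K}k^{-(\gamma-1)p}.
\]
If $(\gamma-1)p<1$, the last term is $O(K^{1+p}/T)$, and we take $K\asymp T^{1/(2\gamma+1+p)}$. If $(\gamma-1)p>1$, it is $O(K^{\gamma p}/T)$, and we take $K^\gamma\asymp T^{1/(2+p)}$. If $(\gamma-1)p=1$, it is $O(K^{\gamma p}\log K/T)$, and we take $K^\gamma\asymp(T/\log T)^{1/(2+p)}$.
\end{proof}

\begin{lemma}[Joint estimation]
\label{lem:joint}
Suppose that \cref{ass:model,ass:dep} hold, and that $f$ and the members of a finite set $\sB$ of conditional densities are bounded by a constant. Then some estimator with values in $\sB$ satisfies
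\[
\E L(\hat f,f)\le C\Big(\min_{b\in\sB}L(b,f)+\frac{\log(3|\sB|)}T\Big).
\]
\end{lemma}

\begin{proof}
Minimize the empirical CDE loss, $\sum_t\{\|b(\cdot|\U_t)\|^2-2b(Y_t|\U_t)\}$. Up to a term that does not depend on $b$, it equals $D(b)$ in \cref{lem:erm}, with $w_b(\bu)=\|(b-f)(\cdot|\bu)\|^2$ and
\[
M_t(b)=(b-f)(Y_t|\U_t)-\E[(b-f)(Y_t|\U_t)\,|\,\sF_t].
\]
The conditional variance of $M_t(b)$ is at most $\|g\|_\infty w_b(\U_t)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:rates}]
For $g\in W(\gamma,R)$, Parseval's identity gives
\begin{equation}
\label{eq:shift}
\|g_\theta-g\|\le C|\theta|^{\min(\gamma,1)} .
\end{equation}
Apply \cref{lem:joint} to the densities $g(y-m(\bu))$, with $g$ in an $\epsilon$-net and $m$ in an $\epsilon^{1/\min(\gamma,1)}$-net. The risk is at most $C(\epsilon^2+\epsilon^{-e_{\rm all}}/T)$. Optimizing over $\epsilon$ gives the upper bound in \cref{eq:all}.

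The lower bound in \cref{eq:all} consists of three bounds, all based on the noise in \cref{eq:noise}. For the first two, use the means in \cref{eq:cells} and apply \cref{lem:core} with $Z_{it}=Y_t$. Then $O_i$ contains all the data, so the lemma covers every estimator, as well as those in \cref{def:flex}. Moreover, $\chi_i\le2\sup_{0\le\theta\le\delta}\|g_\theta-g\|^2$ for all $i$, and $\sum_i\Delta_i^2=\|g_\delta-g\|^2$.
\begin{enumerate}
\item Fix $K=10$, and let $\delta$ be a small constant times $T^{-1/(2+p)}$. Then $T\chi_i\le CT\delta^2\le N/32$ and $S\ge c\delta^2$. The risk is at least $cT^{-2/(2+p)}$.
\item Let $\delta=1/(2K)$, with $K$ a large constant times $T^{1/(2\gamma+p)}$. Then $T\chi_i\le CTa^2\le N/32$ and $S=a^2/5$. The risk is at least $cT^{-2\gamma/(2\gamma+p)}$.
\item Let $m=0$, with independent uniform $\X_t$. The data contain at most $T+d$ independent draws from $g$. Since $g\ge1/2$, we have $L(\hat f,f)\ge2^{-d}\|\int\hat f(\cdot|\bu)d\bu-g\|^2$. Changing one of the $K/10$ signs changes $g$ by $4a^2/K$ in squared norm, and by at most $8a^2/K$ in $\chi^2$ divergence. With $K$ a large constant times $T^{1/(2\gamma+1)}$, Assouad's lemma \citep[Chapter 2]{Tsybakov} gives risk at least $ca^2\asymp T^{-2\gamma/(2\gamma+1)}$.
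\end{enumerate}
These bounds prove \cref{eq:all}. The first of them and \cref{thm:lower} give the lower bound in \cref{eq:flex}, and \cref{lem:separate} gives the upper bound. Finally, $e_{\rm flex}>e_{\rm all}$ if and only if $(1+p)/\gamma>p$, that is, $\gamma<1+s/d$.
\end{proof}

\subsection{Proofs of \cref{thm:trapezoid,thm:categorical}}

\begin{proof}[Proof of \cref{thm:trapezoid}]
The density $g^*$ is supported in $[0.1,0.9]$, equals $10/7$ on $[0.2,0.8]$, and has $|\widetilde{g^*}(\xi)|\le C\xi^{-2}$. Take $\delta=1/(2K)$ and the means in \cref{eq:cells}. The argument for \cref{eq:poisson}, with $g^*$ in place of $G$, gives $\Pi_ig^*\ge c$ and $|\Pi_i(g^*_\theta-g^*)|\le Ci^{-2}$ for large $i$. Hence, $\chi_i\le Ci^{-4}$.

Let $\varphi=g^*_\delta-g^*$ and $P=\sum_{i<\zeta K}\Delta_i\phi_i$. We have $\Delta_0=0$. Since the derivative of $g^*$ has bounded variation, $|\Delta_i|\le C\delta/i$ for $i\ge1$. Therefore, $|P''|\le C\zeta^2K$.

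On the interval $[0.1-\delta,0.1+\delta]$, we have $\varphi(y)=-\frac{100}7(y-0.1)_+$. The $\mathcal L^2$ distance of $\varphi$ from the affine functions on this interval is a positive constant times $\delta^{3/2}$. By Taylor's formula, that of $P$ is at most $C\zeta^2\delta^{3/2}$. Hence, for a small constant $\zeta$,
\[
\sum_{i\ge\zeta K}\Delta_i^2=\|\varphi-P\|^2\ge cK^{-3}.
\]
If $K$ is a large constant times $T^{1/(4+p)}$, then $T\chi_i\le N/32$ for every $i\ge\zeta K$. \Cref{lem:core} gives the lower bound.

For the upper bound, apply \cref{lem:joint} to the densities $g^*(y-m(\bu))$, with $m$ in an $\epsilon$-net. Since $g^*$ is Lipschitz, the risk is at most $C(\epsilon^2+\epsilon^{-p}/T)$. Take $\epsilon=T^{-1/(2+p)}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:categorical}]
For the first item, set $\widehat\beta_i=0$ when $i>T$. The squared error is then at most $CT^{-2\gamma}\le C/T$. When $i\le T$, average $\phi_i(Y_t)$ within each interval. With probability at least $1-Ne^{-T/(8N)}$, every interval $v$ contains $n_v\ge T/(2N)$ rows.

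Condition on such predictors, and let $e_{iv}$ be the error of the $v$-th average. These errors are independent over $v$. Hoeffding's inequality gives $\P(n_ve_{iv}^2\ge x)\le2e^{-x/4}$, so $\E\exp(n_ve_{iv}^2/8)\le3$. Hence, $\P(\sum_vn_ve_{iv}^2>24N)\le e^{-N}$. By a union bound, with probability tending to 1,
\[
\max_{i\le T}\int(\widehat\beta_i-\beta_i)^2d\P=\max_{i\le T}\frac1N\sum_ve_{iv}^2\le\frac{48N}T .
\]

For the second item, let the $\psi_v$ be the indicators of the intervals, so that $c_0=1$. Apply \cref{lem:noise} with $K\asymp(QT/N)^{1/(2\gamma+1)}$.

For the third item, apply \cref{lem:joint} with $g$ in an $\epsilon$-net and each of the $N$ values of $m$ in a grid of mesh $1/T$ on the circle. By \cref{eq:shift}, the risk is at most $C\{\epsilon^2+(\epsilon^{-1/\gamma}+N\log T)/T\}$. Take $\epsilon=T^{-\gamma/(2\gamma+1)}$.
\end{proof}

\end{document}
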